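# Optimal Noise for DP-SGD with Random Allocation in Every Dimension: Tight Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-SGD pays for privacy with the noise that accumulates in the running sum of its gradients. We determine how small this noise can be under random allocation, optimizing over every randomized way of estimating the running sums from the minibatch sums. For $E$ epochs of $M$ rounds in dimension $d$, the least squared error per coordinate that gives a trade-off function $\ge 1-a-\delta$ is, up to universal constants,
$$E^2/\delta^2+d\ln(1+\ln M/d).$$
In fixed dimension the error grows like $\ln\ln M$, whereas every Gaussian matrix mechanism needs order $\ln M$. The optimal mechanism adds short-lived decoy gradients to a Gaussian tree and is private for adaptively chosen gradients. The lower bound covers biased and data-dependent estimators, and also holds for shuffling and Poisson subsampling. For $(\varepsilon,\delta)$-DP our bounds match whenever $d\ge\ln(e+\varepsilon/\delta)$. For one epoch in dimension one they match for all small $\delta$, including $\delta=0$.

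## 1 Introduction

In DP-SGD (Abadi et al., 2016), the model after $t$ rounds is determined by the sum of the first $t$ perturbed minibatch gradients. Two techniques reduce the noise in these running sums. One keeps secret the rounds in which a sample is used. The other correlates the noise across rounds so that much of it cancels (Kairouz et al., 2021; Denisov et al., 2022).

Van Dijk and Ertan (2026) analyze the first technique for *random allocation*, which places each sample in one uniformly random round per epoch. They show that independent Gaussian noise with a constant multiplier gives $f(a)\ge1-a-\delta$ once the number of rounds $M$ is of order $1/\delta^2$. The accumulated variance is then of order $1/\delta^2$. For larger $M$ the multiplier cannot fall below $1/\sqrt{2\ln M}$ (Ertan and van Dijk, 2026a), so the accumulated variance grows at least like $M/\ln M$. These results calibrate one mechanism. They leave open how much noise the guarantee itself requires.

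We answer this question. Let $V^*$ be the least squared error per coordinate with which all running sums can be privately estimated from the minibatch sums. For the guarantee $f(a)\ge 1-a-\delta$ we prove
$$V^*\;\asymp\;\frac{E^2}{\delta^2}+d\,\ln\Big(1+\frac{\ln M}{d}\Big).\tag{1}$$
The first term is the cost of releasing the final sum alone. The second is the cost of releasing the whole trajectory. It is additive, and it depends neither on the privacy level nor on the number of epochs.

Our contributions are as follows.

1. **An optimal mechanism.** We construct an explicit non-Gaussian noise that attains (1) and its $(\varepsilon,\delta)$ extension (Theorem 3.1). In fixed dimension its dependence on $M$ is exponentially smaller than that of every Gaussian matrix mechanism (Corollary 3.2).
2. **A lower bound for all estimators.** The matching lower bound makes no assumption on the form of the noise. Its main step shows that noise of variance $V$ hides only $O(1+V)$ bits of the time of a unit step, however many rounds there are (Lemma E.5).
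3. **The scalar problem.** We determine the error of real-valued continual counting with random arrival times (Theorem 4.1). At $\varepsilon=1$ it is of order $\ln\ln M$ for constant $\delta$, $(\ln\ln M)^2$ for $\delta=1/M$, and $\ln^2M$ for $\delta=0$.

The appendix contains all proofs, and Appendix A maps them.

**Related work.** When participation times are public, the optimal squared error at constant privacy is of order $\ln^2M$ (Henzinger et al., 2023). The closest amplified result is due to Choquette-Choo et al. (2024). Let $\sigma_{\varepsilon,\delta}$ be the noise of a single Gaussian release. They show that a shuffled, non-adaptive binary tree needs noise $O(\sigma_{\varepsilon,\delta}\sqrt{\ln\ln(1/\delta)})$ per node. This gives squared error $O(\sigma_{\varepsilon,\delta}^2\ln\ln(1/\delta)\ln M)$. We know of no earlier lower bound that covers all estimators under amplification. Appendix B gives further context.

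## 2 Background: DP-SGD & Continual Counting

Training runs for $T=EM$ rounds on $N$ samples. In each epoch, every sample is assigned to one of the $M$ rounds uniformly and independently. Gradients lie in $\mathbb R^d$ and are clipped to Euclidean norm at most $1$. Let $x_t$ be the sum of the clipped gradients in round $t$.

**Definition 2.1.** A *counter* is a randomized algorithm that reads $x_1,x_2,\dots$ and outputs an estimate $\hat s_t$ after reading $x_t$. Its *error* is
$$\sup_{x}\ \max_{t\le T}\ \frac1d\,\mathbf E\,\Big|\hat s_t-\sum_{i\le t}x_i\Big|^2 .$$

Ordinary DP-SGD with noise multiplier $\sigma$ is a counter with error $T\sigma^2$. A *Gaussian matrix mechanism* adds to the running sums a data-independent noise whose $d$ coordinates are i.i.d. copies of a centered Gaussian vector in $\mathbb R^T$.

**Adversarial model.** The clipped gradient of a sample may be any vector in the unit ball that depends on the sample, the round and the earlier outputs. Neighboring datasets differ in one sample, which has gradient zero under $H_0$ and is arbitrary under $H_1$. The adversary sees all outputs but not the allocation.

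Two laws are *$(\varepsilon,\delta)$-close* if $P(A)\le e^\varepsilon Q(A)+\delta$ for all events $A$, in both orders. Training is $(\varepsilon,\delta)$-DP if its output laws under $H_0$ and $H_1$ are always $(\varepsilon,\delta)$-close. For $\varepsilon=0$ this says that the trade-off function (Dong et al., 2022) is at least $1-a-\delta$.

**Definition 2.2.** $V^*=V^*(M,E,d,\varepsilon,\delta)$ is the infimum of all $V$ such that, for every $N$, some counter with error at most $V$ makes training $(\varepsilon,\delta)$-DP.

Throughout, $M\ge3$, $0\le\varepsilon\le1$, $0\le\delta\le1/100$ and $\varepsilon+\delta>0$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. We put
$$L=\ln(e+\varepsilon/\delta)\in[1,\infty],\qquad r=\min\{d,L\},\qquad D=d\ln\Big(1+\frac{\ln M}{d}\Big).$$

## 3 Main Theorem

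**Theorem 3.1.** *Let*
$$\Psi(x)=\frac{E^2x}{(\varepsilon+\delta)^2}+x\ln\ln M+d\ln\Big(1+\frac{\ln M}{d}\Big).$$
*Then, for all $E,d\ge1$,*
$$c\,\Psi(\min\{d,L\})\;\le\;V^*\;\le\;C\,\Psi(L).$$
*In particular $V^*\asymp\Psi(L)$ whenever $d\ge L$, and for $\varepsilon=0$ formula (1) holds in every dimension.*

*For $\delta>0$ the upper bound is attained by adding centered noise that depends neither on the data nor on $N$. The lower bound also holds for counters that read the whole stream before answering. It remains true for Poisson subsampling at rate $1/M$, for fixed-size shuffling, and when one allocation or shuffle is reused in every epoch.*

To obtain (1), note that $\varepsilon=0$ gives $L=1$, and that $\ln\ln M\le D$.

**Corollary 3.2.** *For $\delta>0$ and every $d$, the least error of an $(\varepsilon,\delta)$-DP Gaussian matrix mechanism under random allocation is*
$$\asymp\frac{E^2L}{(\varepsilon+\delta)^2}+L\ln\ln M+\ln M.$$

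### 3.1 Interpretation

**The role of the dimension.** For $d\ge\max\{L,\ln M\}$ we have $D\asymp\ln M$, and Gaussian matrix mechanisms are optimal among all counters up to a constant. For fixed $d,E,\varepsilon$ and $\delta>0$, the optimum grows like $\ln\ln M$ while the Gaussian optimum grows like $\ln M$.

**Why decoys help.** A binary tree with a large constant variance per node reveals only part of each bit of the sample's round. After $\kappa$ levels the adversary is left with $e^{c\kappa}$ plausible intervals, at a cost $O(\kappa)$ in error.

Below level $\kappa$ we use very little Gaussian noise. Instead we insert into each interval, on average, one decoy gradient with a random value at a random round. A decoy is forgotten when its interval ends, so decoys do not accumulate. The weak Gaussian noise leaves only $e^{O(D)}$ gradient values distinguishable. Hence $\kappa$ of order $D$ suffices for many plausible intervals to contain a decoy that resembles the sample.

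**Why nothing does better.** The sample adds a step to the running sums. If the error is $V$, the adversary can narrow the time of the step to about $e^{O(V)}$ candidates. At each candidate it can measure the height of the step with variance $O(V/\ln^2M)$ per coordinate. For the sample to be hidden, the heights measured in its absence must cover most of its possible gradients. Comparing volumes gives
$$d\ln\Big(1+\frac{c\ln^2M}{dV}\Big)\le C(1+V),\tag{2}$$
which forces $V\ge cD$.

## 4 Scalar Analysis

When $d<L$, Gaussian tails are themselves wasteful, and the bounds of Theorem 3.1 differ. We close this gap for one pass over scalar data.

**Theorem 4.1.** *For $d=E=1$,*
$$V^*\;\asymp\;\frac{\ln^2\big(1+\min\{L,M\}\big)}{(\varepsilon+\delta)^2}+\ln\ln M.$$

The first term has the order of the error of $(0,\varepsilon+\delta)$-private counting over $\min\{L,M\}$ rounds with *public* times. The reason is that guessing one bit for each of about $L$ intervals succeeds often enough to matter at level $\delta$, and a correct guess undoes the amplification at that resolution.

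The second term is the price of real values. If a contribution is known to equal $1$, a Poisson number of unit decoys hides it with error independent of $M$, for fixed $\delta>0$.

**Open problem.** Outside the case $d=E=1$, we do not determine the joint dependence on $E$ and $\delta$ when $d\ll L$. There the two bounds of Theorem 3.1 differ by a factor $O(L/d)$.

## 5 Parameter Regimes

Table 1 compares orders of growth in $M$.

**Table 1:** Squared error per coordinate at $E=1$, $\varepsilon=1$. The first two rows are earlier upper bounds. The last three are tight under random allocation.

| Mechanism | $\delta=1/100$ | $\delta=1/M$ |
|---|---|---|
| Gaussian tree, no amplification | $\ln^2M$ | $\ln^3M$ |
| Shuffled non-adaptive tree (Choquette-Choo et al., 2024) | $\ln M$ | $\ln^2M\,\ln\ln M$ |
| Best Gaussian matrix mechanism, any $d$ | $\ln M$ | $\ln M\,\ln\ln M$ |
| Best counter, $d\ge\ln M$ | $\ln M$ | $\ln M\,\ln\ln M$ |
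| Best counter, $d=1$ | $\ln\ln M$ | $(\ln\ln M)^2$ |

By (1), the setting $\sigma=1$, $M\asymp1/\delta^2$ of van Dijk and Ertan (2026) is optimal up to a constant. The same order of error remains attainable up to $M=e^{1/\delta^2}$ in every dimension, and up to $M=\exp(e^{1/\delta^2})$ in dimension one. Our constants are large and unoptimized, and we make no numerical claim at practical sizes.

## 6 Conclusion

Under random allocation and the guarantee $f(a)\ge1-a-\delta$, releasing a training trajectory costs, up to constants, the error of releasing its endpoint plus $d\ln(1+\ln M/d)$. Correlated Gaussian noise attains this in high dimension, and decoys attain it in low dimension. The lower bound concerns large datasets and mechanisms that act on minibatch sums. Whether access to individual gradients allows a smaller error remains open, as does the regime described in Section 4.

## References

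- Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar, Zhang (2016). Deep learning with differential privacy. CCS.
- Bairaktari, Dahl, Larsen (2026). The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
- Balle, Bell, Gascón, Nissim (2019). The privacy blanket of the shuffle model. CRYPTO.
- Bhaskara, Dadush, Krishnaswamy, Talwar (2012). Unconditional differentially private mechanisms for linear queries. STOC.
- Chan, Shi, Song (2011). Private and continual release of statistics. ACM TISSEC.
- Choquette-Choo, Ganesh, Steinke, Thakurta (2024). Privacy amplification for matrix mechanisms. arXiv:2310.15526.
- Choquette-Choo, Ganesh, Haque, Steinke, Thakurta (2025). Near exact privacy amplification for matrix mechanisms. arXiv:2410.06266.
- Chua et al. (2025). Balls-and-bins sampling for DP-SGD. AISTATS.
- Denisov, McMahan, Rush, Smith, Thakurta (2022). Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS.
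- van Dijk, Ertan (2026). Trade-off functions for DP-SGD with subsampling based on random allocation: tight upper and lower bounds. arXiv:2605.06259.
- Dong, Roth, Su (2022). Gaussian differential privacy. JRSS B.
- Dwork, Naor, Pitassi, Rothblum (2010). Differential privacy under continual observation. STOC.
- Ertan, van Dijk (2026a). Fundamental limitations of favorable privacy-utility guarantees for DP-SGD. arXiv:2601.10237.
- Ertan, van Dijk (2026b). Closed-form noise calibration against membership inference for random-allocation DP-SGD. arXiv:2610.09651.
- Feldman, McMillan, Talwar (2026). Counting on dummies: privacy amplification with observable counts and truncated batches. arXiv:2610.42139.
- Feldman, Shenfeld (2025). Privacy amplification by random allocation.
- Harrison, Leeman (2026). Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
- Henzinger, Upadhyay, Upadhyay (2023). Almost tight error bounds on differentially private continual counting. SODA.
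- Kairouz, McMahan, Song, Thakkar, Thakurta, Xu (2021). Practical and private (deep) learning without sampling or shuffling. ICML.
- McKenna, Ganesh (2026). Better batches, better privacy: random allocation for DP-BandMF. arXiv:2610.12712.
- Schuchardt, Kalinin (2026). Sampling-free privacy accounting for matrix mechanisms under random allocation. arXiv:2601.21636.
- Wei, Bienstock, Polychroniadou (2026). Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
- Xiao, Wang, Gehrke (2010). Differential privacy via wavelet transforms. ICDE.

---

# Supplementary Materials

## A Appendix Outline

Appendix B reviews earlier work. Appendix C gives the two reductions on which the proofs rest. Appendix D proves the upper bound of Theorem 3.1. Appendix E proves its lower bound, one term at a time, and then Corollary 3.2. Appendix F proves Theorem 4.1.

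## B Related Work

**Random allocation.** For independent noise, dominating pairs are due to Chua et al. (2025) and Feldman and Shenfeld (2025). Closed forms are given by van Dijk and Ertan (2026) and Ertan and van Dijk (2026b). Choquette-Choo et al. (2025), Schuchardt and Kalinin (2026) and McKenna and Ganesh (2026) study accounting and mechanism design for correlated Gaussian noise.

**Continual counting.** We build on the tree of Dwork et al. (2010) and Chan et al. (2011), and Appendix F uses Haar noise as in Xiao et al. (2010). Amplifying a tree level by level is the idea of Choquette-Choo et al. (2024).

Bairaktari et al. (2026) and Harrison and Leeman (2026) prove tight lower bounds without amplification by following a random position down a tree. The former also scores a randomized decoder by its log-probability. Lemma E.5 is in this spirit, but needs a total loss that does not depend on the depth.

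**Other borrowed ideas.** Dummy messages and blanket decompositions are standard in the shuffle model (Balle et al., 2019; Feldman et al., 2026). Lemma C.2 adapts the reduction to data-independent noise of Bhaskara et al. (2012). For a single release, Wei et al. (2026) show that Gaussian noise is asymptotically optimal among additive noises in high dimension. Lemma E.3 is an almost-orthogonality estimate of Cotlar–Stein type.

## C Adversarial Model: Full Details

### C.1 The Likelihood Ratio of a Layered Counter

Consider one epoch. A *layered counter* consists of layers $j=1,2,\dots$, each of which partitions the rounds into intervals called *nodes*. A node $v$ releases the vector of messages
$$\sum_{t\in v}c_{v,t}\otimes x_t+Z_v.$$
The coefficient vectors $c_{v,t}$ are fixed. The $Z_v$ are independent and have positive densities $p_v$. Each message is released at the end of a round of $v$ and involves no later round. Estimates are computed from the messages. We let the adversary see all messages, and let gradients depend on all earlier messages.

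Fix the allocation of the other samples. It suffices to prove closeness conditionally on it. Their gradients are then functions of earlier messages, so subtracting their contributions is a bijection on transcripts, the same under both hypotheses.

Under $H_0$ the residual transcript is $Z=(Z_v)$. Under $H_1$, with the differing sample in round $t$, each $Z_v$ with $v\ni t$ is shifted by $c_{v,t}\otimes g_t$. Here $|g_t|\le1$, and $g_t$ is a function of the residuals released before round $t$. Those residuals are not shifted, so the shift preserves Lebesgue measure. The likelihood ratio of $H_1$ to $H_0$ is therefore
$$\Lambda=\frac1M\sum_{t=1}^M\prod_j\ell_j(t),\qquad \ell_j(t)=\frac{p_v(Z_v-c_{v,t}\otimes g_t)}{p_v(Z_v)},$$
where $v$ is the node of layer $j$ containing $t$. Expectations in the upper bounds are taken under $H_0$.

Put $\Pi_j(t)=\prod_{i\le j}\ell_i(t)$, with the empty product equal to $1$. Telescoping gives
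$$\Lambda-1=\sum_jX_j,\qquad X_j=\frac1M\sum_t\Pi_{j-1}(t)\,(\ell_j(t)-1).\tag{3}$$
Let $\mathcal G_{j,t}$ be generated by all noise of the layers other than $j$, together with the noise of layer $j$ released before round $t$. Integrating out the remaining coordinates of $Z_v$ shows that
$$g_t\text{ and }\Pi_{j-1}(t)\text{ are }\mathcal G_{j,t}\text{-measurable},\qquad \mathbf E[\ell_j(t)\mid\mathcal G_{j,t}]=1.\tag{4}$$
Thus, given the other layers, the contributions of the nodes of layer $j$ to $X_j$ are martingale differences in time order. This is how we handle adaptivity.

Say that $X$ has *scale* $s$ if $\mathbf Ee^{aX}\le e^{a^2s^2/2}$ for all real $a$. We use four standard facts.

- A centered variable bounded by $s$ in absolute value has scale $s$ (Hoeffding's lemma).
- A centered $s$-Lipschitz function of a standard Gaussian vector has scale $s$.
- Squared conditional scales add along a martingale.
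- Scales add under arbitrary dependence (Hölder's inequality).

**Lemma C.1.** *Let $\mu=(\varepsilon+\delta)/(50\sqrt L)$. Suppose that $|\Lambda-1|\le|X|+\varepsilon/4+X'$, where $X$ has scale $\mu$, $X'\ge0$ and $\mathbf EX'\le2\delta/9$. Then the two laws are $(\varepsilon,\delta)$-close.*

*Proof:* We first show that $\mathbf E(|X|-\varepsilon/4)_+\le\delta/9$. If $\delta=0$, then $\mu=0$ and $X=0$. Otherwise, integrating the tail bound gives
$$\mathbf E(|X|-\varepsilon/4)_+\le\sqrt{2\pi}\,\mu\, e^{-\varepsilon^2/(32\mu^2)}.$$
For $\varepsilon\le\delta$ we use $\mu\le\delta/25$. For $\varepsilon>\delta$ we use $\mu\le\varepsilon/(25\sqrt L)$, so that the exponential is at most $e^{-L}\le\delta/\varepsilon$. In both cases the bound is at most $\delta/9$.

Hence $\mathbf E(|\Lambda-1|-\varepsilon/2)_+\le\delta/3$. Since $e^\varepsilon-1\ge1-e^{-\varepsilon}\ge\varepsilon/2$, both $\mathbf E(\Lambda-e^\varepsilon)_+$ and $\mathbf E(1-e^\varepsilon\Lambda)_+$ are at most $e\delta/3\le\delta$. $\square$

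### C.2 Reduction to Additive Noise

Let $S\subseteq\{1,\dots,T\}$ be the set of rounds that use the differing sample. For each sampler in Theorem 3.1, the law of $S$ does not depend on $N$, minibatch sizes are $N/M+O_P(\sqrt N)$, and
$$\mathbf P\big(S\cap[1,M]=\{t\}\big)\ge\frac1{3M}\quad(t\le M),\qquad \mathbf P(|S|\ge E)\ge\frac12.\tag{5}$$
For Poisson subsampling, (5) holds because $(1-1/M)^{M-1}\ge1/e$ and an integer mean of a binomial is a median.

**Lemma C.2.** *Suppose that for arbitrarily large $N$ some counter, possibly offline, has error at most $V$ and is $(\varepsilon,\delta)$-DP. Then there is a random $W\in(\mathbb R^d)^T$, independent of $S$, with $\mathbf E|W_t|^2\le dV$ for all $t$, such that for all fixed $g_1,\dots,g_T$ in the unit ball*
$$(W_t)_t\quad\text{and}\quad\Big(W_t+\sum_{i\in S,\,i\le t}g_i\Big)_t\quad\text{are }(\varepsilon,\delta)\text{-close}.\tag{6}$$

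*Proof:* Let $x$ be uniform on $[-N^{1/4},N^{1/4}]^{Td}$, and let $W^N$ be the counter's vector of errors on input $x$. The $W^N$ have bounded second moments. A subsequence therefore converges weakly to some $W$, and $\mathbf E|W_t|^2\le dV$ by Fatou's lemma.

Give the $N-1$ other samples the gradient $Mx_t/N$ in round $t$, which lies in the unit ball for large $N$. Give the differing sample the gradient $g_t$. If $n_t$ other samples fall in round $t$, the counter reads
$$\tilde x_t=(n_tM/N)\,x_t+g_t\mathbf 1\{t\in S\}.$$

We have $n_tM/N=1+O_P(N^{-1/2})$. So, given the minibatches, the total variation distance between the laws of $\tilde x$ and $x$ tends to zero in probability. Hence the counter's vector of errors and $S$ converge jointly to an independent pair $(W,S)$. Moreover,
$$\tilde x_t-x_t=g_t\mathbf 1\{t\in S\}+O_P(N^{-1/4}).$$
The output minus the running sums of $x$ therefore converges weakly to the second vector in (6). When $g=0$ it converges to the first.

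For each $x$ this difference is a post-processing of the output. Averaging over $x$ preserves closeness. So do weak limits, since closeness can be tested on continuous functions with values in $[0,1]$. $\square$

Adding an independent Gaussian of arbitrarily small variance to $W$ preserves (6). In the lower bounds we may therefore assume that $W$ has a density.

## D Upper Bound: Full Proof

### D.1 The Counter for One Epoch

Let $\delta>0$ and $h=\lceil\log_2M\rceil+1\le4\ln M$. Level $1$ of the tree is the whole epoch. An interval of $n$ rounds is split into its first $\lceil n/2\rceil$ rounds and the rest. Intervals of level $h$ contain at most one round. An interval $v$ of level $j\le h$ has mass
$$\pi_v=|v|/M\le2^{2-j},\qquad\text{so that}\qquad\sum_{v\text{ of level }j}\pi_v^2\le2^{2-j}.\tag{7}$$

With $\mu$ from Lemma C.1, set
$$\lambda=\ln\frac{18}\delta,\qquad \Gamma=2e^{d/2}\Big(1+\frac hd\Big)^d,\qquad \kappa=\min\Big\{h,\Big\lceil5\ln\frac{6\Gamma}\mu\Big\rceil\Big\}.$$

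**Gaussian layers.** For $j\le\kappa$, every nonempty interval of level $j$ releases, at its end, its sum plus $N(0,\sigma_j^2I_d)$, where
$$\sigma_j^2=3200\,(1+\lambda/j)+(32/\mu)^2\,0.81^j.$$

**Decoy layer.** If $\kappa<h$ there is one more layer, whose nodes are the intervals $v$ of level $\kappa$. Node $v$ draws $n$ decoys with probability $2^{-n-1}$, for $n\ge0$. Each decoy independently has a uniform round in $v$ and a value uniform in the ball of radius $1+d/h$. Every nonempty descendant of $v$ at levels $\kappa+1,\dots,h$ releases, at its end, its sum plus the decoys in it plus $N(0,(d/h)I_d)$. Decoys do not enter the Gaussian layers.

**Estimates.** Every prefix of the epoch is a disjoint union of at most one interval per level, where those at levels beyond $\kappa$ lie in a single interval of level $\kappa$. The estimate is the sum of the corresponding messages.

### D.2 Privacy

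**Proposition D.1.** *Let $v$ be a node of the decoy layer, with noise density $p$. Let $c_t$ be the indicator vector of the descendants of $v$ that contain $t$. For every $y$,*
$$\frac1{|v|}\sum_{t\in v}\ \sup_{|g|\le1}\ p(y-c_t\otimes g)\le\Gamma\,p(y).$$

*Proof:* Let $\phi$ be the density of the Gaussian part. Define $\mathcal Dq(y)=\mathbf E\,q(y-c_t\otimes a)$, where $(t,a)$ is one decoy. Then $p=\sum_{n\ge0}2^{-n-1}\mathcal D^n\phi$, so $\mathcal Dp\le2p$.

Let $w$ be uniform in the ball of radius $d/h$. Since $w$ is centered and $|c_t|^2\le h$, Jensen's inequality gives
$$\mathbf E\,\phi(y-c_t\otimes w)\ge\phi(y)\exp\Big(-\frac{h\,(d/h)^2}{2d/h}\Big)=e^{-d/2}\phi(y).$$
The same inequality holds for $p$, which is a mixture of translates of $\phi$.

For $|g|\le1$, the ball of radius $d/h$ around $g$ lies inside the ball of decoy values, and occupies a fraction $(1+h/d)^{-d}$ of it. Hence
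$$p(y-c_t\otimes g)\le e^{d/2}\,\mathbf E\,p(y-c_t\otimes(g+w))\le\tfrac12\Gamma\,\mathbf E_a\,p(y-c_t\otimes a).$$
Averaging over $t$ gives $\frac12\Gamma\,\mathcal Dp(y)\le\Gamma p(y)$. $\square$

**Proposition D.2.** *The counter is $(\varepsilon,\delta)$-DP for one epoch. The same holds if $\kappa$ is replaced by $h$.*

*Proof:* Put $\theta_j=e^{j/20}$. For $j\le\kappa$,
$$\sum_{i\le j}\sigma_i^{-2}\le\frac{j^2}{3200(j+\lambda)}\le\ln\theta_j.$$
If $G\sim N(0,1)$ and $s^2$ is at most the sum on the left, then
$$\mathbf E\big(e^{sG-s^2/2}-\theta_j\big)_+\le\mathbf P\big(sG+s^2/2>\ln\theta_j\big)\le e^{-(\ln\theta_j)^2/(8s^2)}\le e^{-\lambda-j}.\tag{8}$$
The Gaussian nodes containing $t$ release nothing before round $t$, so their noise is independent of $g_t$. Thus (8) applies to $\Pi_{j-1}(t)$ and $\Pi_j(t)$ given $g_t$, and to $\ell_j(t)$ given $\mathcal G_{j,t}$.

*Gaussian layers.* Write $\tilde\Pi=\min\{\Pi_{j-1}(t),\theta_j\}$ and $\tilde\ell=\min\{\ell_j(t),\theta_j\}$, and define
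$$\tilde X_j=\frac1M\sum_t\tilde\Pi\,\big(\tilde\ell-\mathbf E[\tilde\ell\mid\mathcal G_{j,t}]\big).$$
The $t$-th summands of $X_j$ and $\tilde X_j$ differ by
$$(\Pi_{j-1}-\tilde\Pi)(\ell_j-1)+\tilde\Pi\,\big(\ell_j-\tilde\ell-\mathbf E[\ell_j-\tilde\ell\mid\mathcal G_{j,t}]\big).$$
By (4), (8) and $\mathbf E\tilde\Pi\le1$, we get $\mathbf E|X_j-\tilde X_j|\le4e^{-\lambda-j}$.

Condition on the other layers and on the earlier nodes of layer $j$. This fixes $g_t$ and $\tilde\Pi$ for all $t$ in the next node $v$. The contribution of $v$ to $\tilde X_j$ is then a centered function of $Z_v/\sigma_j$ with Lipschitz constant at most $\pi_v\theta_j^2/\sigma_j$.

By (7) and $2^{-1/2}e^{1/10}<0.8$, the variable $\tilde X_j$ has scale
$$2\cdot0.8^j/\sigma_j\le(\mu/16)(8/9)^j.$$
These scales sum to at most $\mu/2$.

*Decoy layer.* Define $\tilde X_{\kappa+1}$ by replacing $\Pi_\kappa(t)$ with $\min\{\Pi_\kappa(t),\theta_\kappa\}$ in (3). By (4) and (8),
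$$\mathbf E|X_{\kappa+1}-\tilde X_{\kappa+1}|\le2e^{-\lambda-\kappa}.$$
The contribution of a node $v$ is conditionally centered by (4). By Proposition D.1 it is at most $\pi_v\theta_\kappa\Gamma$ in absolute value. So $\tilde X_{\kappa+1}$ has scale $2\cdot0.8^\kappa\Gamma\le\mu/3$, where we used $0.8<e^{-1/5}$.

In total, $X=\sum_j\tilde X_j$ has scale $\mu$, and $\mathbf E|\Lambda-1-X|\le4e^{-\lambda}=2\delta/9$. Lemma C.1 applies. $\square$

### D.3 Error and Multiple Epochs

If $\kappa<h$, then $d\le2\ln\Gamma\le\kappa<h$. The decoy layer then contributes variance at most $h\cdot d/h=d$ per coordinate from its Gaussians. Its decoys contribute at most $4$, because they are centered, have norm at most $2$, and number one on average. The error is therefore at most
$$C\big(\mu^{-2}+\kappa+\lambda\ln(e\kappa)\big).$$

We have $\lambda\le L+\ln(1/\mu)$ and $L\le\mu^{-2}$. Also
$$\lambda\ln(e\kappa)\le L\ln(eh)+\ln^2(1/\mu)+\ln^2(e\kappa).$$
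Hence the error is at most
$$C\big(\mu^{-2}+\kappa+L\ln\ln M\big).\tag{9}$$
If $d\le h$, then $\ln\Gamma\le CD$. If $d>h$, then $\kappa\le h\le CD$. In both cases $\kappa\le C(D+\ln(1/\mu))$, and (9) is at most $C\Psi(L)$ with $E=1$.

For $E$ epochs, run this counter in each epoch with parameters $(\varepsilon/2E,\delta/2E)$. This leaves $L$ unchanged. Let $\bar\sigma$ be the value of $\sigma_1$ for the parameters $(\varepsilon/2,\delta/2)$, so that $\bar\sigma^2\le CL/(\varepsilon+\delta)^2$. Proposition D.2, applied to the root message alone, shows that $N(0,\bar\sigma^2)$ and $N(1,\bar\sigma^2)$ are $(\varepsilon/2,\delta/2)$-close.

At the end of each epoch, also release its total plus $N(0,E\bar\sigma^2I_d)$. Estimate a running sum by the noisy totals of the earlier epochs plus the counter of the current epoch. The totals add at most $E^2\bar\sigma^2$ to the error, which is therefore at most $C\Psi(L)$.

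Given all earlier messages, the residual of a total is a centered Gaussian under $H_0$. Under $H_1$ it is a mixture of shifts of that Gaussian by vectors of norm at most $1$. Its trade-off function is thus at least the Gaussian trade-off function $G_{1/(\sqrt E\bar\sigma)}$.

Under adaptive composition, trade-off functions combine by the commutative tensor product, and $G_s^{\otimes E}=G_{s\sqrt E}$ (Dong et al., 2022). The totals together therefore cost $(\varepsilon/2,\delta/2)$. By basic composition, so do the $E$ counters. This proves the upper bound of Theorem 3.1. $\square$

## E Lower Bound: Full Proof

Let $W$ be as in Lemma C.2, with a density. In this appendix we use (6) only for constant sequences $g_t=u$. We may draw $u$ at random and let the test depend on it, since (6) can be averaged over $u$.

### E.1 The Final Sum

**Lemma E.1.** *Let $d\ge2$ and let $u$ be uniform on the unit sphere. There are a test of pairs $(u,y)$ and a number $\beta>0$ with $\delta\le40(\varepsilon+\delta)\beta$ such that, for every fixed $\xi\ne0$ and $a\ge0$:*

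*(i) $(u,\xi)$ passes with probability $\beta$;*

*(ii) $(u,\xi+au)$ passes with probability at least $\beta\exp\big(\min\{a\sqrt{rd}/(8|\xi|),\ r/16\}\big)$.*

*Proof:* Let $\Theta(y)=\langle u,y\rangle/|y-\langle u,y\rangle u|$ be the cotangent of the angle between $u$ and $y$. The pair passes if $\Theta(y)\ge x_0$, where $x_0=\sqrt{r/d}\le1$.

The density $q$ of $\Theta(\xi)$ is proportional to $(1+x^2)^{-d/2}$. Let $\bar F$ be its upper tail and put $\beta=\bar F(x_0)$. This gives (i).

Bernoulli's inequality gives $\int(1+x^2)^{-d/2}dx\le\pi\sqrt{2/d}$, so $q(0)\ge\sqrt d/5$. Therefore
$$\beta\ge d^{-1/2}q(x_0+d^{-1/2})\ge e^{-r-1}/5.$$
Since $\delta e^r\le e(\varepsilon+\delta)$, the bound on $\delta$ follows.

Next, the derivative of $(x+1/x)q(x)$ is $-(d-1+x^{-2})q(x)$. Integrating from $x>0$ to infinity gives
$$q(x)/\bar F(x)\ge(d-1)x/(1+x^2).$$
On $[x_0/2,x_0]$ the right side is at least $\sqrt{rd}/8$. Hence, for $s\ge0$,
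$$\bar F(x_0-s)\ge\beta\exp\big(\min\{s,x_0/2\}\sqrt{rd}/8\big).$$
Finally $\Theta(\xi+au)\ge\Theta(\xi)+a/|\xi|$, which gives (ii). $\square$

**Proposition E.2.** $V\ge cE^2r/(\varepsilon+\delta)^2$. *In particular $V\ge c$.*

*Proof:* First let $r>3000$, and apply Lemma E.1 to $W_T+|S|u$. With probability at least $1/4$ we have both $|S|\ge E$ and $|W_T|^2\le2dV$. Put $z=\min\{E\sqrt r/(8\sqrt{2V}),\,r/16\}$. Then (6) gives
$$\beta\big(1+(e^z-1)/4\big)\le e^\varepsilon\beta+\delta.$$
So $z\le168(\varepsilon+\delta)<r/16$. The minimum defining $z$ is thus its first entry, and the claim follows.

Now let $r\le3000$. Choose a coordinate $\zeta$ of $W_T$ with $\mathbf E\zeta^2\le V$, and let $u$ be the corresponding basis vector. Applying (5) and (6) to the event that this coordinate exceeds $x$ gives
$$\mathbf P(x-E<\zeta\le x)\le4\varepsilon\,\mathbf P(\zeta>x)+2\delta.$$
The interval $(-4\sqrt V,4\sqrt V]$ has mass at least $15/16$. Taking $x=4\sqrt V$ shows that its length exceeds $E$. It is therefore covered by at most $16\sqrt V/E$ intervals of length $E$, each of mass at most $4(\varepsilon+\delta)$. Hence $V\ge cE^2/(\varepsilon+\delta)^2$. $\square$

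### E.2 Differences at All Scales

From now on we use only the first epoch. Let $J$ be uniform on $\{1,\dots,M\}$, and let $\mathbf 1_{\ge J}$ be the unit step at $J$. By (5) and (6), every event $A$, which may depend on $u$, satisfies
$$\tfrac13\,\mathbf P(W+u\mathbf 1_{\ge J}\in A)\le e\,\mathbf P(W\in A)+\delta.\tag{10}$$

Let $K=\lceil\log_2M\rceil$. Extend each sequence $y_1,\dots,y_M$ to $\mathbb Z$ by the value $y_M$ on $(M,2^{K+1}]$ and by zero elsewhere. The extension is linear, and $\mathbf E\|W\|^2\le4MdV$ in the norm of $\ell^2(\mathbb Z;\mathbb R^d)$.

For $0\le j\le K$, the *blocks of level $j$* are the intervals $(i2^{K-j},(i+1)2^{K-j}]$ with $i\in\mathbb Z$. Let $P_j$ average over these blocks. For $j\ge1$, let $\nabla_jy$ be constant on each block of level $j$. Its value is the mean of $y$ over the next block minus the mean of $y$ over the previous block.

Let $I_j$ be the block of level $j$ containing $J$. Call a block of level $j$ *near* if it is $I_j$ or adjacent to $I_j$. Inside $[1,2^K]$,
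$$\nabla_j\mathbf 1_{\ge J}=1\text{ on }I_j,\qquad \nabla_j\mathbf 1_{\ge J}=0\text{ on blocks that are not near}.\tag{11}$$

**Lemma E.3.** *There are $\nu_1,\dots,\nu_K\ge0$ with $\sum_j\nu_j\le CV$ such that, for all real $w_1,\dots,w_K$,*
$$\mathbf E\Big|\sum_jw_j\nabla_jW(J)\Big|^2\le\frac1M\,\mathbf E\Big\|\sum_jw_j\nabla_jW\Big\|^2\le d\sum_jw_j^2\nu_j.$$

*Proof:* The first inequality holds because $J$ is uniform and independent of $W$.

For the second, let $\Delta_0=P_0$ and $\Delta_m=P_m-P_{m-1}$. These are mutually orthogonal projections that sum to the identity. The operator $\nabla_j$ is antisymmetric, satisfies $\nabla_j=P_j\nabla_jP_j$, and has norm at most $2$.

Let $m<j$, and let $z$ take the values $z_b$ on the blocks $b$ of level $m$. Then $\nabla_jz$ vanishes except on the two level-$j$ blocks at each boundary between level-$m$ blocks. Thus
$$\|\nabla_jz\|^2=2\cdot2^{K-j}\sum_b|z_{b+1}-z_b|^2\le8\cdot2^{m-j}\|z\|^2.$$
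So $\|\nabla_jP_m\|=\|P_m\nabla_j\|\le3\cdot2^{-(j-m)/2}$ for all $m\le j$. Taking a geometric mean of the two resulting bounds,
$$\|\Delta_{m'}\nabla_j\Delta_m\|\le3\cdot2^{-(j-m')/4}\,2^{-(j-m)/4}\qquad(m,m'\le j).$$
This operator is zero if $m>j$ or $m'>j$.

Put $e_j=\sum_{m\le j}2^{-(j-m)/4}\|\Delta_mW\|$. Young's convolution inequality gives $\sum_je_j^2\le C\|W\|^2$, and also
$$\Big\|\sum_jw_j\nabla_jW\Big\|^2\le\sum_{m'}\Big(3\sum_{j\ge m'}2^{-(j-m')/4}|w_j|e_j\Big)^2\le C\sum_jw_j^2e_j^2.$$
Take $\nu_j=C\,\mathbf Ee_j^2/(dM)$. $\square$

**Proposition E.4.** $V\ge c\,r\ln\min\{K,r/100\}$.

*Proof:* We may assume $r\ge100$. Fix an integer $k$ with $1\le k\le\min\{K,r/100\}$.

The statistic $\sum_{j\le k}j\nabla_jy$ is constant on blocks of level $k$. Let $A$ be the event that it passes the test of Lemma E.1 on some such block meeting $[1,M]$. For $y=W$ it is almost surely nonzero on these blocks, so $\mathbf P(W\in A)\le2^k\beta$.

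By (11), the step adds $au$ to the statistic on $I_k$, with $a=k(k+1)/2$. By Lemma E.3, with probability at least $1/2$ the noise there has squared norm at most $R^2=2d\sum_{j\le k}j^2\nu_j$. With $z=\min\{a\sqrt{rd}/(8R),\,r/16\}$, inequality (10) gives
$$\beta e^z/6\le(e2^k+41)\beta.$$
Hence $z\le6k<r/16$, which yields
$$\sum_{j\le k}j^2\nu_j\ge c\,r\,k^2.$$
Divide by $k^3$ and sum over $k$. Since $\sum_{k\ge j}k^{-3}\le\frac32j^{-2}$, we obtain $CV\ge cr\sum_k1/k$. $\square$

### E.3 Locating the Step

By Lemma E.3, some coordinate of $W$, say the first, satisfies
$$\sum_j\mathbf E\|\nabla_jW^{(1)}\|^2\le CMV.$$

**Lemma E.5.** *There are probability distributions $Q(\cdot\mid y)$ on $\mathbb Z$, indexed by scalar sequences $y$, and a function $\Xi(W,J)\ge0$ with $\mathbf E\,\Xi\le C(1+V)$, such that for every $a\ge1/2$,*
$$Q\big(J\mid W^{(1)}+a\mathbf 1_{\ge J}\big)\ge e^{-\Xi(W,J)}.$$

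*Proof:* Consider blocks inside $[1,2^K]$. Call a block of level $j\ge1$ *active* if $\nabla_jy\ge1/4$ on it, and *noisy* if $|\nabla_jW^{(1)}|\ge1/4$ on it. Declare all blocks of level $K$ both active and noisy.

For $y=W^{(1)}+a\mathbf 1_{\ge J}$, (11) gives two facts. The block $I_j$ is active unless it is noisy. An active block that is not near is noisy.

*The decoder.* Start at the block $[1,2^K]$ of level $0$. From a block $I$ of level $j<K$, move to an active block of some level $j+g$, $g\ge1$, that lies inside $I$ or one of its two neighbors. Choose it with probability proportional to $4^{-g}$. The total weight is positive and at most $\sum_g3\cdot2^g4^{-g}\le3$.

Blocks of level $K$ are single points. On reaching one, output it or one of its two neighbors, uniformly at random. Let $Q(\cdot\mid y)$ be the law of the output.

*Its success probability.* Let $B_j$ indicate that $I_j$ is noisy. For $j<K$ put
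$$F_j=\sum_{g\ge1}4^{-g}\,\#\{\text{noisy blocks of level }j+g\text{ inside the five level-}j\text{ blocks centered at }I_j\}.$$
We claim that from any near block of level $j$ the decoder outputs $J$ with probability at least
$$p_j=\tfrac13\exp\Big(-4\sum_{i=j}^{K-1}(F_i+B_{i+1})\Big).$$
The sequence $p_j$ is non-decreasing, and the claim is clear for $j=K$. We proceed by downward induction. From a near block of level $j$, every active $I_{j+g}$ is an available move.

Suppose that $I_{j+1}$ is active. The available near blocks have total weight at least $1/4$. The other available blocks are noisy and have total weight at most $F_j$. So the decoder moves to a deeper near block with probability at least $1/(1+4F_j)\ge e^{-4F_j}$. From there it succeeds with probability at least $p_{j+1}$.

Otherwise, let $g\ge2$ be least such that $I_{j+g}$ is active. Then $B_{j+1}=\dots=B_{j+g-1}=1$. The decoder moves directly to $I_{j+g}$ with probability at least $4^{-g}/3\ge e^{-4(g-1)}$. Since $e^{-4(g-1)}p_{j+g}\ge p_j$, the claim follows.

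*The expected loss.* Put $\Xi=-\ln p_0$. Let $\eta_j$ be $2^{-j}$ times the number of noisy blocks of level $j$. Then $\eta_K=1$, and $\eta_j\le16\|\nabla_jW^{(1)}\|^2/2^K$ for $j<K$. So $\mathbf E\sum_j\eta_j\le1+CV$.

A given block of level $j$ contains $J$ with probability at most $2^{1-j}$. Therefore
$$\mathbf E[B_j\mid W]\le2\eta_j,\qquad \mathbf E[F_j\mid W]\le10\sum_{g\ge1}2^{-g}\eta_{j+g}.$$
Summing over $j$ gives $\mathbf E\,\Xi\le C(1+V)$. $\square$

### E.4 Measuring the Step and Proof of Theorem 3.1

**Proposition E.6.** $V\ge cD$.

*Proof:* Let $u'$ be uniform in the unit ball, and put $u=(3\mathbf e_1+u')/4$. Then $|u|\le1$ and the first coordinate of $u$ is at least $1/2$. For an observed sequence $y$ define
$$z_t(y)=\frac4K\sum_{j=1}^K\nabla_jy(t)-3\mathbf e_1.$$
By (11), $z_J(W+u\mathbf 1_{\ge J})=u'+\xi$, where $\xi$ depends only on $(W,J)$. By Lemma E.3, $\mathbf E|\xi|^2\le CdV/K^2$.

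By Markov's inequality there are $\Xi_0=C(1+V)$ and $R^2=CdV/K^2$ such that, with probability at least $1/2$, both $\Xi\le\Xi_0$ and $|\xi|\le R$. Given $(W,J)$, we have $\langle u',\xi\rangle\ge0$ with probability at least $1/2$. When all three conditions hold,
$$\Big|u'-\frac{u'+\xi}{1+R^2}\Big|^2=\frac{|R^2u'-\xi|^2}{(1+R^2)^2}\le\frac{R^2}{1+R^2}.$$

Consider the statistic
$$\mathcal S(y,u')=\sum_{t=1}^MQ(t\mid y^{(1)})\ \mathbf 1\Big\{\Big|u'-\frac{z_t(y)}{1+R^2}\Big|^2\le\frac{R^2}{1+R^2}\Big\}.$$
For $y=W+u\mathbf 1_{\ge J}$, the term $t=J$ and Lemma E.5 show that $\mathcal S\ge e^{-\Xi_0}$ with probability at least $1/4$.

For $y=W$, the vector $u'$ is independent of $y$. Comparing volumes of balls gives $\mathbf E\,\mathcal S\le(1+R^{-2})^{-d/2}$. By (10) and Markov's inequality,
$$\tfrac1{12}\le e^{1+\Xi_0}(1+R^{-2})^{-d/2}+\tfrac1{100}.$$
Since $K\ge\ln M$, this proves (2).

If $V\ge D$ we are done. Otherwise $V\le D\le\ln M$, so the left side of (2) is at least $d\ln(1+c\ln M/d)$. By concavity this is at least $cD$. The right side of (2) is at most $CV$, because $V\ge c$ by Proposition E.2. $\square$

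*Proof of the lower bound in Theorem 3.1:* Propositions E.2 and E.6 bound the first and third terms of $\Psi(r)$ by $CV$. For the second term,
$$r\ln\ln M\le r\ln\min\{K,r/100\}+r\ln(1+100K/r).$$
The first summand is at most $CV$ by Proposition E.4. The second increases with $r$, and $r\le d$, so it is at most $CD\le CV$. $\square$

*Proof of Corollary 3.2:* For the upper bound take $\kappa=h$ in Appendix D and use (9). This counter is a Gaussian matrix mechanism.

For the lower bound, give all other samples gradient zero. The noise $W$ of a private Gaussian matrix mechanism then satisfies (6). For $g_t=u$, the components orthogonal to $u$ are independent noise with the same law under both hypotheses. So the validity of (6) depends on $|u|$ but not on $d$.

This appendix uses only such sequences. Its bounds therefore apply in every dimension $d'$ with the same $V$. As $d'\to\infty$ we have $r\to L$ and $D\to\ln M$. $\square$

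## F The Scalar Problem: Proof of Theorem 4.1

Here $d=E=1$.

### F.1 Upper Bound

We use the tree and the values $\mu,\Gamma,\kappa$ of Appendix D. Put
$$k=\min\{h,\lceil5\ln(1+L)\rceil\}\asymp\ln(1+\min\{L,M\}).$$

**Top layer.** This layer, which we number $k$, has a single node. It releases the sum of each of the $n=2^{k-1}$ intervals $b$ of level $k$ at the end of that interval. An empty interval is released together with its sibling.

The noise vector is $\mathsf H^{-1}\zeta$, where $\mathsf H$ is the $n\times n$ Haar matrix. Its first row is all ones. Each interval of level less than $k$ contributes a row equal to $+1$ on its left half, $-1$ on its right half and $0$ elsewhere. The $\zeta_i$ are i.i.d. with density proportional to $1/\cosh(\alpha z)$, where
$$\alpha=\gamma/\sqrt k,\qquad\gamma=(\varepsilon+\delta)/3000.$$

The rows of $\mathsf H$ are orthogonal. The indicator of a prefix is a combination of at most $k$ of them, with coefficients at most $1$ in absolute value. So this layer contributes error at most $Ck/\alpha^2\le Ck^2/(\varepsilon+\delta)^2$.

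Each column of $\mathsf H$ has $k$ nonzero entries, and $0\le(\ln\cosh)''\le1$. Taylor's theorem gives, for $t\in b$,
$$|\ln\ell_k(t)|\le\ln\omega_b:=\alpha|m_b|+k\alpha^2/2,\qquad m_b=\sum_i\mathsf H_{ib}\tanh(\alpha\zeta_i).$$
Fix $\zeta$ and let $b$ be uniform. Then $m_b$ is a constant in $[-1,1]$ plus a martingale with $k-1$ increments in $[-1,1]$. By convexity and Hoeffding's lemma,
$$\mathbf E_b(\omega_b^2-1)\le\gamma\,\mathbf E_b\,e^{2|m_b|/\sqrt k+1}\le2e^5\gamma\le300\gamma.$$
Since $\pi_b\le2/n$, we obtain for every value of the noise
$$|X_k|\le\sum_b\pi_b(\omega_b^2-1)\le(\varepsilon+\delta)/5,\qquad\sum_b\pi_b\omega_b^2\le2.\tag{12}$$
If $k=h$, which includes the case $\delta=0$, this layer is the whole counter. Lemma C.1 with $X=0$ then finishes the proof.

**Lower layers.** If $k<h$, put $\kappa'=\max\{\kappa,k\}$. For $k<j\le\kappa'$, each nonempty interval of level $j$ releases its sum plus Laplace noise with density proportional to $e^{-\alpha_j|z|}$, where
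$$\alpha_j=\min\{1/20,\ 0.9^{-j}\mu/100\}.$$
If $\kappa'<h$, add the decoy layer on the intervals of level $\kappa'$. An estimate adds the top messages of the completed intervals and at most one message per deeper level.

For $t\in b$ we have $\Pi_j(t)\le\omega_be^{j/20}$ and $|\ell_j(t)-1|\le2\alpha_j$. The numbers $\omega_b$ depend only on the top layer. By (4), (7), (12) and Hoeffding's lemma, $X_j$ has scale $6\alpha_j0.8^j$. These scales sum to at most $\mu/2$.

In the same way, Proposition D.1 shows that the decoy term has scale $3\cdot0.8^{\kappa'}\Gamma\le\mu/2$. Together with (12), Lemma C.1 applies with $X'=\delta/5$.

The lower layers contribute error at most $C(\kappa'+0.81^k\mu^{-2})$. Here $0.81^k\le1/L$ and $\kappa'\le k+C(D+\ln(1/\mu))$. Also $D\le1+\ln\ln M$ and $\ln(1/\mu)\le Ck^2/(\varepsilon+\delta)^2$. The total error is thus at most
$$C\big(k^2/(\varepsilon+\delta)^2+\ln\ln M\big).$$

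### F.2 Lower Bound

Theorem 3.1 gives $V\ge c\ln\ln M$ and $V\ge c/(\varepsilon+\delta)^2$. We may therefore assume $\min\{L/2,M\}\ge4$. Now let $n=2^k$ be the largest power of two not exceeding $\min\{L/2,M\}$. It remains to show that $V\ge ck^2/(\varepsilon+\delta)^2$.

Split the epoch into $n$ nonempty intervals of masses $\pi_b\le2/n$. Let $U\in\mathbb R^n$ consist of the values of $W$ at their right endpoints. Let $p$ be the density of $U$, and $p_b$ that of $U+\mathbf 1_{\ge b}$.

For $g\in\{0,1\}^n$, give the differing sample the gradient $g_b$ throughout interval $b$. Let $A_g$ be the set of points at which $p_b<p$ holds exactly for those $b$ with $g_b=1$. On $A_g$ the density under $H_1$ equals $\sum_b\pi_b\min\{p,p_b\}$. By (6),
$$\int_{A_g}p\le e^\varepsilon\sum_b\pi_b\int_{A_g}\min\{p,p_b\}+\delta.$$
The sets $A_g$ partition $\mathbb R^n$. Summing over $g$ gives
$$\sum_b\pi_b\,\mathrm{TV}(p,p_b)\le\tau:=1-e^{-\varepsilon}(1-2^n\delta).$$
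Since $n\le L/2$, we have $2^n\delta\le\sqrt{\delta(e\delta+\varepsilon)}$. Hence $\tau\le\min\{0.7,\,3(\varepsilon+\delta)\}$.

Apply Lemma E.3 to $U$, with $n$ in place of $M$. Draw $B$ from $\pi$ and put $\xi=\sum_{j=1}^k\nabla_jU(B)$. Then $s^2:=\mathbf E\xi^2\le CV$.

By (11), a step at $B$ shifts $\xi$ by exactly $k$. Therefore $\mathbf P(x-k<\xi\le x)\le\tau$ for every $x$. The interval $(-2s,2s]$ has mass at least $3/4>\tau$, so $4s>k$. It is then covered by at most $8s/k$ intervals of length $k$, which gives $3/4\le8s\tau/k$. Hence $V\ge ck^2/(\varepsilon+\delta)^2$. $\square$
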